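# How many zeros make the typical table atypical?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\Sigma(R,C;W)$ be the set of non-negative integer $m\times n$ matrices with row sums $R$, column sums $C$ and zeros outside a set $W$ of cells. Barvinok proved that for smooth margins and no prescribed zeros, a uniformly random table is close to the maximum entropy "typical table". We determine how far this extends to prescribed zeros. Suppose that the average entry of every row and column lies in $[a,b]$ and that $W$ contains at least a fraction $\rho<1$ of every row and column. The theorem survives if $a>b^2/(\rho+2b)+(1-\rho)b/\rho$. For rational $a,b$ satisfying the opposite strict inequality, we construct examples where the typical table misplaces a constant fraction of the total sum. This fraction can approach $1/2$, and we prove that for $n\times n$ tables with equal line sums $t\gg n^3$ no set $W$ does asymptotically worse. We also show that the centroid and the analytic center of any face of the Birkhoff polytope share more than half of their mass, and that one half is the best constant.

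## 1. Introduction and the main results

**(1.1) Tables with prescribed zeros.** Let $R=(r_1,\dots,r_m)$ and $C=(c_1,\dots,c_n)$ be positive integer vectors with the same sum $N$. A *pattern* is a set $W$ of cells of an $m\times n$ matrix, and a *line* is a row or a column. Let $\mathcal P(R,C;W)$ be the polytope of non-negative matrices with row sums $R$ and column sums $C$ that vanish outside $W$. We give the set $\Sigma(R,C;W)$ of its integer points the uniform probability measure and denote a random element by $D$. The *typical table* $Z=(z_{ij})$ is the maximum point on $\mathcal P(R,C;W)$ of
$$g(X)=\sum_{i,j}g(x_{ij}),\qquad\text{where}\quad g(x)=(x+1)\ln(x+1)-x\ln x.$$
We write $\sigma_S(X)$ for the sum of the entries of $X$ in a set $S$ of cells.

Barvinok [Ba10, Theorem 1.5] considered the case when $W$ contains all cells and the margins are $\delta$-smooth. This means that $N\ge\delta mn$ and that all numbers $mr_i/N$ and $nc_j/N$ lie in $[\delta,1/\delta]$. He proved that if $|S|\ge\delta mn$ and $\epsilon=\delta m^{-1/3}\ln n\le 1$, then
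$$\Pr\bigl\{|\sigma_S(D)-\sigma_S(Z)|>\epsilon\,\sigma_S(Z)\bigr\}\le 2n^{-\kappa n}\tag{1.1.1}$$
for any fixed $\kappa>0$ and all sufficiently large $n\ge m$. In [Ba10, Section 1.8] he remarked that an extension to other patterns seems to require bounds on the entries of $Z$.

We ask how many zeros can be prescribed before (1.1.1) fails, and how badly it can fail.

**(1.2) Regular data.** Let us fix $0<a\le b$ and $0<\rho\le1$. We call $(R,C;W)$ *$(a,b,\rho)$-regular* if
$$an\le r_i\le bn\quad\text{and}\quad am\le c_j\le bm\qquad\text{for all }i,j,$$
and $W$ has at least $\rho n$ cells in each row and at least $\rho m$ cells in each column. Such margins are $\delta$-smooth with $\delta=\min\{a,a/b\}$. Let
$$\Phi(b,\rho)=\frac{b^2}{\rho+2b}+\frac{(1-\rho)b}{\rho}\qquad\text{and}\qquad f(u)=\frac u{1-u}.$$
Then
$$\Phi(b,\rho)=\rho f(q_0^2)+(1-\rho)f(q_0),\qquad\text{where}\quad f(q_0)=b/\rho.\tag{1.2.1}$$
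We define $q\in(0,1)$ and $\omega$ by
$$\rho f(q^2)+(1-\rho)f(q)=a,\qquad \omega=b-\rho f(q).$$
Since $f$ is increasing, $\omega>0$ if and only if $a<\Phi(b,\rho)$.

Our first result is a counterexample.

**(1.3) Theorem.** *Let $0<a\le b$ be rational, let $0<\rho<1$, and suppose that $a<\Phi(b,\rho)$. For every $\epsilon>0$ there is a $\delta>0$ with the following property. For all sufficiently large $n$ such that $an$ and $bn$ are integers, there are $(a,b,\rho)$-regular $n\times n$ data $(R,C;W)$ and a set $S\subset W$ with $|S|\ge\delta n^2$ such that*
$$\sigma_S(Z)\ge\Bigl(\frac12-\epsilon\Bigr)(1-\rho)\,\omega n^2\qquad\text{and}\qquad \Pr\bigl\{\sigma_S(D)\le\epsilon\,\sigma_S(Z)\bigr\}\ge1-e^{-\delta n}.$$
*Moreover, $z_{ij}\ge\delta$ for all $(i,j)\in W$.*

The threshold $\Phi(b,\rho)$ is exact.

**(1.4) Theorem.** *Let $0<a\le b$ and $0<\rho\le 1$, and suppose that $a>\Phi(b,\rho)$. There is a $\gamma=\gamma(a,b,\rho)$ such that the following holds for all $(a,b,\rho)$-regular data with $n\ge m\ge2$. The set $\Sigma(R,C;W)$ is non-empty, $\gamma^{-1}\le z_{ij}\le\gamma$ on $W$, and for all $S\subset W$ and $0<\epsilon\le1$,*
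$$\Pr\bigl\{|\sigma_S(D)-\sigma_S(Z)|\ge\epsilon\,\sigma_S(Z)\bigr\}\le n^{\gamma n}e^{-\epsilon^2|S|/\gamma}.$$
*In particular, (1.1.1) holds for sets $S\subset W$ with $|S|\ge\delta mn$.*

**(1.5) Examples.** Suppose that $m=n$ and all line sums are $an$. Solving $a=\Phi(a,\rho)$, we get the critical value
$$\rho^*(a)=\frac{1-3a+\sqrt{(a+1)(9a+1)}}4 .$$
It increases from $1/2$ to $2/3$ with $a$, and $\rho^*(1)=(\sqrt5-1)/2$. So for line sums $n$, one may prescribe zeros in any $38\%$ of each line without affecting (1.1.1), while $39\%$ can destroy it. For $a=b$ we also have $(1-\rho)\omega\ge(1-2\rho)a$. Hence for small $\rho$ the error in Theorem 1.3 is nearly $N/2$.

Suppose next that $b>a+\sqrt{a^2+a}$, for example $a=1$ and $b=3$. Then $a<\Phi(b,\rho)$ for every $\rho$. In this case (1.1.1) holds when there are no zeros, but an arbitrarily small positive fraction of zeros in each line can destroy it.

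For large equal line sums, $N/2$ is the largest possible error.

**(1.6) Theorem.** *Let $m=n$ and let all line sums be equal to $t$, so that $N=nt$.*

1. *Let $0<\epsilon\le1/2$ and $t\ge24n^3/\epsilon^2$. For every pattern $W$ that admits a table and every $S\subset W$,*
$$\Pr\Bigl\{|\sigma_S(D)-\sigma_S(Z)|\ge\Bigl(\frac12+\epsilon\Bigr)N\Bigr\}\le2e^{-\epsilon^2n/2}.$$
2. *For every $\epsilon>0$ there is a $\delta>0$ such that for all $n,t\ge1/\delta$ there are $W$ and $S\subset W$ with*
$$\Pr\Bigl\{\sigma_S(Z)-\sigma_S(D)\ge\Bigl(\frac12-\epsilon\Bigr)N\Bigr\}\ge1-e^{-\delta n}.$$

We deduce Part (1) from an inequality for polytopes with arbitrary positive real margins. If $\mathcal P(R,C;W)$ contains a matrix that is positive on $W$, its *analytic center* $Z^*=(z^*_{ij})$ is the maximum point of $\sum_W\ln x_{ij}$.

**(1.7) Theorem.** *Suppose that $\mathcal P(R,C;W)$ contains a matrix that is positive on $W$, and let $X=(x_{ij})$ be uniformly distributed in this polytope. Then*
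$$\sum_{i=1}^m\frac1{r_i}\sum_{j=1}^n\bigl|\mathbf E\,x_{ij}-z^*_{ij}\bigr|\le\frac{m+n-1}2 .$$
*Moreover, for $S\subset W$, $r\ge\max_i r_i$ and $0\le\lambda<1$,*
$$\mathbf E\exp\Bigl\{\frac{4\lambda}{r}\bigl(\sigma_S(X)-\sigma_S(Z^*)\bigr)\Bigr\}\le(1-\lambda)^{-(m+n-1)}.$$

For a face of the Birkhoff polytope of $n\times n$ doubly stochastic matrices, the first inequality reads
$$\sum_{i,j}\min\{\mathbf E\,x_{ij},\,z^*_{ij}\}\ge\frac n2+\frac14 .$$
The faces constructed in Section 4.1 show that the coefficient $1/2$ cannot be increased.

**(1.8) Related work.** For $\rho=1$, the equation $a=\Phi(b,1)$ becomes $b/a=1+\sqrt{1+1/a}$. This is the point at which entries of $Z$ can become unbounded. The phenomenon was noticed in [Ba10, Section 1.6], established for random tables with two-valued margins by Dittmer, Lyu and Pak [D+20], and extended to general margins by Lyu and Mukherjee [LM24]. We claim no novelty for Theorem 1.4 when $\rho=1$. These results concern tables without prescribed zeros, where (1.1.1) holds on both sides of the transition. For $\rho<1$, the transition decides whether (1.1.1) holds for all regular data.

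Barvinok and Rudelson [BR21] used the analytic center to approximate the volume of a polytope such as $\mathcal P(R,C;W)$ within a factor of $e^{O(m+n)}$. Theorem 1.7 compares it with the centroid instead. Our Lemma 5.4 is a quantitative variant of a special case of the subspace concentration theorem of Henk and Linke [HL14], and it uses log-concavity at the centroid in the same spirit.

It is well known in optimization that repeating a constraint moves the analytic center. Our examples combine this effect with a chain of hexagons, a graph familiar from the study of random perfect matchings; see [J+04].

**(1.9) Open questions.** We do not treat the critical case $a=\Phi(b,\rho)$. We do not know whether Part (1) of Theorem 1.6 holds for smaller $t$, in particular for $t$ of order $n$. Finally, is $(1-\rho)\omega n^2/2$ asymptotically the largest error for $(a,a,\rho)$-regular data with $\rho<\rho^*(a)$?

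In Section 2, we recall a lower bound for the number of tables. In Section 3, we prove Theorem 1.4. In Section 4, we construct the examples. In Sections 5 and 6, we prove Theorem 1.7, and in Section 7 we complete the proof of Theorem 1.6.

## 2. Preliminaries: concentration on bounded entries

The line sum constraints are totally unimodular, so $\Sigma(R,C;W)$ is non-empty whenever $\mathcal P(R,C;W)$ is. Since $g'(0)=+\infty$, the typical table is positive on $W$ as soon as some point of the polytope is. In that case $Z$ is the unique point of the polytope such that
$$g'(z_{ij})=\ln(1+1/z_{ij})=\lambda_i+\mu_j\qquad\text{for }(i,j)\in W\tag{2.0.1}$$
with some real $\lambda_i$ and $\mu_j$.

The following bound is a consequence of Theorem 2.1 of Brändén, Leake and Pak [B+23], applied with cell bounds $0$ and $\infty$. An earlier bound of this kind is in [Ba09].

**(2.1) Theorem.** *We have*
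$$|\Sigma(R,C;W)|\ge\bigl(e(N+1)\bigr)^{-(m+n)}\,\inf\ \prod_ix_i^{-r_i}\prod_jy_j^{-c_j}\prod_{(i,j)\in W}\frac1{1-x_iy_j},$$
*where the infimum is over positive $x_i,y_j$ such that $x_iy_j<1$ on $W$.* ∎

Since $g(z)\le zs-\ln(1-e^{-s})$ for all $s>0$, the infimum is at least $e^{g(Z)}$. The next lemma is the argument of [Ba10, Section 3].

**(2.2) Lemma.** *For every $M$ there is a $\beta>0$ with the following property. If $Z$ is positive on $W$ and $z_{ij}\le M$ on a non-empty set $S\subset W$, then for all $u>0$*
$$\Pr\bigl\{|\sigma_S(D)-\sigma_S(Z)|\ge u\bigr\}\le2\bigl(e(N+1)\bigr)^{m+n}\exp\bigl\{-\beta\min\{u^2/|S|,\,u\}\bigr\}.$$

*Proof.* Let $X$ have independent geometric entries with $\mathbf EX=Z$. By (2.0.1), $X$ equals each table of $\Sigma(R,C;W)$ with probability $e^{-g(Z)}$. Hence $D$ is distributed as $X$ conditioned on $X\in\Sigma(R,C;W)$. By Theorem 2.1, this event has probability at least $(e(N+1))^{-(m+n)}$. It remains to apply Bernstein's inequality for sub-exponential variables to $\sigma_S(X)$. ∎

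## 3. Proof of Theorem 1.4

By (1.2.1), we can choose $\xi\in(0,1)$ so close to $1$ that $p=q_0/\xi^2$ satisfies
$$p<1\qquad\text{and}\qquad\rho f(pq_0)+(1-\rho)f(p)<a.\tag{3.0.1}$$
Let us minimize the product in Theorem 2.1 over $0<x_i,y_j\le\xi$. The minimum is attained, because the product tends to infinity when a variable tends to $0$. At a minimum point, let $v_{ij}=f(x_iy_j)$ on $W$ and $v_{ij}=0$ elsewhere. The optimality conditions give
$$\sum_jv_{ij}\le r_i,\qquad\text{with equality if }x_i<\xi,$$
and similarly for the columns.

We claim that equality holds in all lines. Otherwise $\sum v_{ij}<N$, so there are both a row $i_0$ and a column $j_0$ with strict inequality. Then $x_{i_0}=y_{j_0}=\xi$.

Column $j_0$ has at least $\rho m$ cells of $W$ and sum at most $bm$. Hence $f(x_i\xi)\le b/\rho=f(q_0)$ for some $i$. Thus $x_i\le p\xi<\xi$, so equality holds in row $i$, and
$$an\le r_i\le\sum_{j=1}^nf(p\xi y_j).\tag{3.0.2}$$
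Let $J=\{j:(i_0,j)\in W\}$, so $|J|\ge\rho n$. For $j\in J$ we have
$$f(p\xi y_j)=\psi(v_{i_0j}),\qquad\text{where}\quad\psi(s)=\frac{ps}{1+(1-p)s}$$
is concave and increasing. The average of $v_{i_0j}$ over $J$ is at most $b/\rho$. By Jensen's inequality, the terms of (3.0.2) with $j\in J$ have average at most $\psi(b/\rho)=f(pq_0)$. Each other term is at most $f(p)$. Since $f(pq_0)\le f(p)$, we obtain $a\le\rho f(pq_0)+(1-\rho)f(p)$, contrary to (3.0.1).

So $(v_{ij})$ lies in $\mathcal P(R,C;W)$. It satisfies (2.0.1) and therefore equals $Z$. From $an\le r_i\le nx_i/(1-\xi^2)$ we get $x_i\ge a(1-\xi^2)$, and the same bound holds for $y_j$. Hence
$$a^2(1-\xi^2)^2\le z_{ij}\le f(\xi^2)\qquad\text{on }W.$$
Since $N\le bn^2$, Lemma 2.2 with $u=\epsilon\sigma_S(Z)$ completes the proof. ∎

## 4. The examples

We identify a pattern with a bipartite graph whose vertices are the lines and whose edges are the cells.

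**(4.1) Necklaces.** Let us fix an integer $k\ge5$. We take a cycle with $2k^2$ edges and color them red and blue alternately. We then replace each of $k$ blue edges by a hexagon, that is, by two paths of length $3$ with the same ends as the edge. The resulting *necklace* is a connected bipartite graph with $\nu=k^2+2k$ vertices on each side.

Let $\mathcal Q$ be the polytope of doubly stochastic matrices supported on the necklace. At a point of $\mathcal Q$, all red edges carry the same number $x$, and the remaining blue edges carry $1-x$. The two paths of the $l$-th hexagon carry
$$(y_l,\,1-y_l,\,y_l)\quad\text{and}\quad(y_l',\,1-y_l',\,y_l'),\qquad\text{where}\quad y_l+y_l'=1-x .$$
Thus $\mathcal Q$ is the pyramid $\{x\ge0,\ 0\le y_1,\dots,y_k\le1-x\}$, and its centroid has $x=1/(k+2)$.

At the analytic center, $y_l=y_l'$ by symmetry, and $x$ maximizes
$$k^2\ln x+(k^2+3k)\ln(1-x)+2k\ln(1+x).$$
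Hence $k^2/x<(k^2+3k)/(1-x)$, that is, $x>k/(2k+3)$.

The *red sum* of a matrix is the sum of its entries on red edges. On $\mathcal Q$ it equals $k^2x$. So it is
$$\text{less than }\ \frac\nu k\ \text{ at the centroid, and greater than }\ \Bigl(\frac12-\frac2k\Bigr)\nu\ \text{ at the analytic center.}\tag{4.1.1}$$

**(4.2) Lemma.** *There is an $\eta=\eta(k)>0$ with the following property. Let $t\ge1/\eta$, and prescribe row and column sums on the necklace that have the same total and lie in $[(1-\eta)t,(1+\eta)t]$.*

1. *The maximum point of $g$ with these margins has red sum at least $(1/2-2/k)\nu t$, and its entries on the necklace are at least $\eta t$.*
2. *If the margins are integers, then tables exist, and a uniformly random table has expected red sum at most $\nu t/k$.*

*Proof.* Consider any sequence of margins with $t\to\infty$ in which all line sums are $(1+o(1))t$. We use the entries outside a fixed spanning tree as coordinates. The other entries are integer linear combinations of these coordinates and the margins. So tables correspond to the integer points of a polytope in the coordinate space.

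Since $\mathcal Q$ has a point that is positive on all edges, these polytopes, scaled by $1/t$, converge to the full-dimensional polytope $\mathcal Q$. Hence the scaled mean table converges to the centroid of $\mathcal Q$. The inequalities
$$\ln x\le g(tx)-\ln t-1\le\ln(x+1/t)$$
show that the scaled maximum point of $g$ converges to the analytic center of $\mathcal Q$. The lemma now follows from the strict inequalities (4.1.1). ∎

**(4.3) Proof of Part (2) of Theorem 1.6.** Let $W$ consist of $\lfloor n/\nu\rfloor$ disjoint necklaces and one cell in each remaining line. Let $S$ be the set of red cells. The restrictions of $D$ to the necklaces are independent and uniform, and their red sums lie in $[0,\nu t]$.

For large $n$ and $t$, Lemma 4.2 gives $\sigma_S(Z)\ge(1/2-3/k)N$ and $\mathbf E\,\sigma_S(D)\le N/k$. By Hoeffding's inequality, the probability that $\sigma_S(D)>2N/k$ is exponentially small in $n$. We take $k\ge5/\epsilon$. ∎

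**(4.4) Proof of Theorem 1.3.** The idea is to cut a square hole in the table and place disjoint necklaces in it. The cells outside the hole cannot absorb the margins, so the necklaces receive a constant fraction of the total sum.

We fix a large $k$. Let
$$n_0=\nu\lfloor(1-\rho)n/\nu\rfloor,\qquad I=\{1,\dots,n_0\},\qquad I^c=\{n_0+1,\dots,n\},\qquad t=\omega n .$$
We call $I\times I$ the *hole* and all other cells *outer*. Let $W$ consist of all outer cells and $n_0/\nu$ disjoint necklaces in the hole. Let $r_i=c_i=bn$ for $i\in I$ and $r_i=c_i=an$ for $i\in I^c$. These data are $(a,b,\rho)$-regular. Below, implied constants depend on $a,b,\rho$ and $k$.

*The typical table.* We define $q_n$ by $(n-n_0)f(q_n^2)+n_0f(q_n)=an$, so that $q_n\to q$. Let $Y$ have entries $f(q_n^2)$ on $I^c\times I^c$ and $f(q_n)$ on the other outer cells. On each necklace, let $Y$ be the analytic center of $\mathcal Q$ multiplied by
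$$bn-(n-n_0)f(q_n)=(1+o(1))t .$$
Then $Y$ lies in $\mathcal P(R,C;W)$ and is positive on $W$. Hence $Z$ is positive on $W$ too.

Let $\lambda_i=0$ on $I$ and $\lambda_i=-\ln q_n$ on $I^c$. The number $\lambda_i+\lambda_j$ equals $g'(y_{ij})$ on outer cells and vanishes in the hole. Since $Y$ and $Z$ have the same margins,
$$\sum_{\text{outer}}g'(y_{ij})(z_{ij}-y_{ij})=0 .$$
Together with $g(Z)\ge g(Y)$, this gives
$$\sum_{\text{outer}}\Bigl(g(y_{ij})+g'(y_{ij})(z_{ij}-y_{ij})-g(z_{ij})\Bigr)\le\sum_{\text{hole}}g(z_{ij})=O(n\ln n),$$
because the hole contains only $O(n)$ cells of $W$.

Each term on the left is non-negative by concavity. Both $Y$ and $Z$ are invariant under permutations of the rows in $I^c$, of the columns in $I^c$, and of the necklaces. So each term is repeated $\Omega(n^2)$ times and must tend to $0$. By strict concavity, $z_{ij}-y_{ij}\to0$ uniformly on outer cells.

It follows that the restriction of $Z$ to each necklace has line sums $(1+o(1))t$. This restriction maximizes $g$ for its own margins. By Lemma 4.2, for the set $S_1$ of all red cells,
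$$\sigma_{S_1}(Z)\ge\Bigl(\frac12-\frac2k\Bigr)n_0t.\tag{4.4.1}$$
We also see that the entries of $Z$ on $W$ are bounded away from $0$ and that its outer entries are bounded above.

*The random table.* We apply Lemma 2.2 with $u=n^{7/4}$ to all sets $I'\times I^c$ and $I^c\times I'$ with $\emptyset\ne I'\subset I$. There are at most $2^{n+1}$ such sets, and each deviation has probability at most $\exp\{O(n\ln n)-\beta n^{3/2}\}$. So for large $n$, with probability at least $1-e^{-n}$ none of the deviations occurs.

On this event, let us compare the outer sums of $D$ and $Z$ in each of the $2n_0$ lines through the hole. The absolute differences add up to at most $4n^{7/4}$. Hence on all but $O(n^{3/4})$ necklaces the line sums of $D$ lie in $[(1-\eta)t,(1+\eta)t]$.

Now we condition on outer entries with this property. The restrictions of $D$ to the necklaces become independent uniformly random tables, with red sums in $[0,\nu bn]$. By Lemma 4.2, the conditional expectation of $\sigma_{S_1}(D)$ is at most $n_0t/k+O(n^{7/4})$. By Hoeffding's inequality,
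$$\Pr\{\sigma_{S_1}(D)>2n_0t/k\}\le e^{-\Omega(n)}.\tag{4.4.2}$$

*The set $S$.* We choose $0<\delta_0<\rho^2$ with $\delta_0f(q^2)<(1-\rho)\omega/k$ and a set $S_0\subset I^c\times I^c$ of $\lceil\delta_0n^2\rceil$ cells. By Lemma 2.2, $\sigma_{S_0}(D)\le n_0t/k$ with probability at least $1-e^{-n}$.

Let $S=S_0\cup S_1$. By (4.4.1) and (4.4.2), we have $\sigma_S(Z)\ge(1/2-2/k)n_0t$, while $\sigma_S(D)\le3n_0t/k$ with probability $1-e^{-\Omega(n)}$. Since $n_0t=(1+o(1))(1-\rho)\omega n^2$, the theorem follows if $k$ is large enough and then $\delta$ is small enough. ∎

## 5. The density on the facets

We use Prékopa's theorem [Pr73]: integrating a log-concave function over some of its variables gives a log-concave function.

**(5.1) An identity.** Let $\mathcal P=\mathcal P(R,C;W)$ be as in Theorem 1.7 and let $d=\dim\mathcal P$, so that $|W|-d\le m+n-1$. We assume that $d\ge1$, since otherwise the theorem is trivial. In this section and the next, $X$ has density $\varphi$ proportional to $e^{L}$ on $\mathcal P$, where $L$ is any affine function. We index cells by $e$, write $z_e$ for the entries of the analytic center $Z^*$, and let $p_e=\mathbf E\,x_e>0$.

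For each facet of $\mathcal P$ we *mark* one cell $e$ such that the facet is given by $x_e=0$. Let
$$h_e=\lim_{u\to0+}\frac{\Pr\{x_e<u\}}u\quad\text{for marked }e,\qquad h_e=0\quad\text{otherwise.}$$
For distinct marked cells $e,e'$ we have $\Pr\{x_e<u,\ x_{e'}<u\}=o(u)$.

Let $Y\in\mathcal P$. The flux of the vector field $(x-Y)\varphi(x)$ through the facet marked by $e$ is $h_ey_e$. Hence the divergence theorem gives
$$\sum_eh_ey_e=d+L(\mathbf EX)-L(Y).\tag{5.1.1}$$
The optimality condition for the analytic center gives $\sum_ep_e/z_e=|W|$. We define
$$\ell_e=1-h_ep_e\qquad\text{and}\qquad T_e=\frac{p_e}{z_e}+h_e(z_e-2p_e).$$
Applying (5.1.1) to $Y=Z^*$ and to $Y=\mathbf EX$, we obtain
$$\sum_eT_e=|W|-d+L(\mathbf EX)-L(Z^*)\le m+n-1+L(\mathbf EX)-L(Z^*).\tag{5.1.2}$$

We will bound the left hand side from below, one row at a time. So we fix a row, index its cells in $W$ by $j$, and divide its entries by the row sum. This does not change $\ell_j$ or $T_j$, and now
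$$\sum_jx_j=\sum_jp_j=\sum_jz_j=1 .$$

**(5.2) Lemma.** *For every cell $j$ of the row,*
$$\ell_j\ge0,\qquad\ell_j\ge p_j-0.185,\qquad\ell_j\ge\min\{p_j,\ 2p_j-1/2\}.$$

*Proof.* If $j$ is not marked then $\ell_j=1$. Otherwise $x_j$ has a log-concave density on $[0,1]$ with limit $h_j$ at $0$.

Let $\chi$ be a density with mean $p_j$ whose logarithm is affine on its support, which is $[0,1]$ or $[0,\infty)$. Then $h_j\le\chi(0)$. Indeed, otherwise the density of $x_j$ minus $\chi$ would change sign only once, from plus to minus, and the means would differ. The case of $[0,\infty)$ gives $h_j\le1/p_j$, which is the first inequality.

Now let $\chi(u)$ be proportional to $e^{-2wu}$ on $[0,1]$, and let $\mathcal L(w)=\coth w-1/w$, with $\mathcal L(0)=0$. Direct computation gives
$$p_j=\frac{1-\mathcal L(w)}2\qquad\text{and}\qquad\ell_j\ge1-p_j\chi(0)=p_j-\frac{w\mathcal L'(w)}2 .$$
If $w\le0$ then $\ell_j\ge p_j$, because $\mathcal L$ is increasing.

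Suppose that $w>0$. The partial fraction expansion of $\coth$ shows that $\mathcal L(w)/w$ is decreasing. So $w\mathcal L'(w)\le\mathcal L(w)=1-2p_j$, and $\ell_j\ge2p_j-1/2$. Next, $\sinh w\le we^{w^2/6}$, and hence
$$w\mathcal L'(w)=\frac1w\Bigl(1-\frac{w^2}{\sinh^2w}\Bigr)\le\frac{1-e^{-u}}{\sqrt{3u}},\qquad\text{where}\quad u=\frac{w^2}3 .$$
At the maximum of the right hand side we have $e^u=1+2u$, which forces $u>5/4$. The maximum therefore equals
$$\frac{2\sqrt u}{\sqrt3\,(1+2u)}<\frac{\sqrt5}{3.5\sqrt3}<0.37 .$$
This gives $\ell_j\ge p_j-0.185$. ∎

**(5.3) Lemma.** *Let $Y$ be a bounded non-negative random variable that is constant or has a log-concave density. Let $2/3\le\pi<1$ and $K=\frac4{9(1-\pi)}$. Then $\Pr\{Y\le K\,\mathbf EY\}\ge\pi$.*

*Proof.* We may assume that $Y$ has a density $\chi$. Let $Q$ be its quantile function. The function $1/Q'=\chi\circ Q$ is concave, since its derivative $(\chi'/\chi)\circ Q$ is non-increasing; cf. [Bo96]. Hence $Q'$ is convex.

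We use Radau's quadrature rule. Let $G$ be continuous on $[0,1]$ with convex derivative. Let $H$ be the quadratic polynomial that agrees with $G$ at $0$ and is tangent to it at $2/3$. The convex function $(G-H)'$ vanishes at $2/3$ and at a point of $(0,2/3)$, which implies $G\ge H$. Therefore
$$\int_0^1G\ge\int_0^1H=\tfrac14G(0)+\tfrac34G(2/3).$$
Applying this to $Q$ on the interval $[3\pi-2,1]$, we get $\mathbf EY\ge\frac94(1-\pi)Q(\pi)$, as required. ∎

The next lemma shows that the numbers $\ell_j$ cannot all be small on a set of cells that carries nearly the whole row sum.

**(5.4) Lemma.** *Let $\pi$ and $K$ be as in Lemma 5.3. Let $J$ be a set of cells of the row, and label one of its cells by $1$. Then*
$$\sum_{j\in J}\ell_j+(K-1)\,h_1\sum_{j\notin J}p_j\ge1+\ln\pi .$$

*Proof.* Let $X'=(x_j:\ j\in J\setminus\{1\})$, $p'=\mathbf EX'$ and $Y=\sum_{j\notin J}x_j$. We put
$$\zeta(X')=1-\sum_{j\in J\setminus\{1\}}x_j-K\,\mathbf E(Y\mid X'),\qquad\bar\zeta=\mathbf E\,\zeta(X')=p_1-(K-1)\sum_{j\notin J}p_j .$$
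Lemma 5.3, applied conditionally on $X'$, gives $\Pr\{x_1\ge\zeta(X')\mid X'\}\ge\pi$.

The range of $X'$ is a polytope of some dimension $d'\le|J|-1$. Let $F(x',s)$ be the density of $X'$ at $x'$ multiplied by $\Pr\{x_1\ge s\mid X'=x'\}$. (In dimension $0$ we use the counting measure.) Up to a constant factor, $F$ is the integral of $\varphi$ over the part of the fiber $\{X'=x'\}$ where $x_1\ge s$. So $F$ is log-concave in $(x',s)$, and $F(\cdot,0)$ is the density of $X'$. By Jensen's inequality,
$$\ln F(p',\bar\zeta)\ge\mathbf E\ln F(X',\zeta(X'))\ge\ln\pi+\mathbf E\ln F(X',0).\tag{5.4.1}$$
The last expectation is finite, because the density is bounded and has compact support.

Let $0<u<1$. Integrating over the range of $X'$, we get
$$\begin{aligned}\Pr\{X'\ge up',\ x_1\ge u\bar\zeta\}&\ge(1-u)^{d'}\int F\bigl((1-u)x'+up',\,u\bar\zeta\bigr)\,dx'\\&\ge(1-u)^{d'}F(p',\bar\zeta)^u\;\mathbf E\,F(X',0)^{-u}\ \ge\ (1-u)^{d'}\pi^u .\end{aligned}$$
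The second step uses log-concavity, and the third uses Jensen's inequality and (5.4.1). As $u\to0$, the left hand side is at most
$$1-u\Bigl(\sum_{j\in J\setminus\{1\}}h_jp_j+h_1\bar\zeta\Bigr)+o(u),$$
whatever the sign of $\bar\zeta$. Hence the expression in parentheses is at most $|J|-1-\ln\pi$. Substituting the value of $\bar\zeta$ completes the proof. ∎

## 6. Proof of Theorem 1.7

We keep the notation of Section 5.

**(6.1) Proposition.** *Let $A=\{j:\ p_j>z_j\}$ and $\Delta=\sum_{j\in A}(p_j-z_j)$. Then $\sum_jT_j\ge4\Delta$, where the sum is over the row.*

*Proof.* With $v_j=z_j/p_j$, we have
$$T_j=\frac1{v_j}+(1-\ell_j)(v_j-2)=\frac{(1-v_j)^2}{v_j}+\ell_j(2-v_j).\tag{6.1.1}$$
Since $0\le\ell_j\le1$, the two forms show that $T_j\ge0$.

Suppose that $\sum_jT_j<4\Delta$. Then $A$ is non-empty. Let cell $1$ have the largest $p_j$ in $A$, and let $\alpha=p_1\in(0,1)$. We first estimate $T_j$ in three ranges of $v_j$.

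*Cells with $v_j\ge2$.* On $A$ we have $T_j\ge(p_j-z_j)^2/(p_jz_j)$. By the Cauchy–Schwarz inequality, $\Delta^2<4\Delta\,\alpha\sum_Az_j$. If $v_j\ge2$, then
$$z_j/2\le z_j-p_j\le\Delta<4\alpha(1-z_j).$$
Therefore
$$T_j\ge\frac{p_j}{z_j}\ge\Bigl(1+\frac1{8\alpha}\Bigr)p_j .\tag{6.1.2}$$

*Cells with $1\le v_j<2$.* Here $T_j\ge\tau(\ell_j)$, where $\tau(\ell)$ is the minimum of (6.1.1) over $1\le v\le2$. Thus $\tau(\ell)=2\sqrt{1-\ell}-2(1-\ell)$ for $\ell\le3/4$ and $\tau(\ell)=1/2$ for $\ell\ge3/4$. The function $\tau$ is concave and non-decreasing, and $\tau(0)=0$. Hence
$$\frac{\tau(\ell)}\ell\ge\frac34\ \text{ for }\ell\le0.64,\qquad\frac{\tau(\ell)}\ell\ge\frac23\ \text{ for }\ell\le\frac34,\qquad\frac{\tau(\ell)}\ell\ge\frac12\ \text{ for }\ell\le1.\tag{6.1.3}$$

*Cells with $v_j<1$.* These are the cells of $A$. Minimizing over $0<v_j\le1$, we get
$$T_j-4(p_j-z_j)\ge\ell_j-\Bigl(\sqrt{1-\ell_j+4p_j}-1\Bigr)_+^2,\tag{6.1.4}$$
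where $y_+=\max\{y,0\}$.

In Section 6.2 we exhibit numbers $0<\kappa\le\theta\le1$ and $s>0$, depending on $\alpha$, such that

* (i) $\ \theta\sum_{j\in J}\ell_j+s\sum_{j\notin J}p_j\ge\kappa$ for every set $J$ containing cell $1$;
* (ii) $\ 1-\ell_j+4p_j\le(1+\sqrt{\kappa p_j})^2$ for all $j\in A$;
* (iii) $\ \tau(\kappa/\theta)/\kappa+\kappa/s\ge1$;
* (iv) $\ s\le\kappa+1+1/(8\alpha)$.

Given these numbers, let $J$ consist of $A$ and of the cells with $1\le v_j<2$ and $\theta\ell_j\le sp_j$. Let
$$u_j=\min\{\theta\ell_j,\kappa\}\quad\text{for }j\in J,\qquad u_j=\min\{sp_j,\kappa\}\quad\text{for }j\notin J .$$
By (i), $\sum_ju_j\ge\kappa$. We claim that for every cell
$$T_j-4(p_j-z_j)_++\kappa p_j\ge u_j.\tag{6.1.5}$$
For $j\in A$ this follows from (6.1.4) and (ii). For $v_j\ge2$ it follows from (6.1.2) and (iv). In the remaining case we have $\ell_j\ge u_j/\theta$ and $p_j\ge u_j/s$. By the concavity of $\tau$ and (iii),
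$$T_j+\kappa p_j\ge\frac{u_j}\kappa\,\tau(\kappa/\theta)+\frac\kappa s\,u_j\ge u_j .$$
Summing (6.1.5) over the row gives $\sum_jT_j-4\Delta+\kappa\ge\kappa$, contrary to our assumption. ∎

**(6.2) The choice of parameters.** Let $\eta=(1-\alpha)/\alpha$ and $H=1.185/\alpha-1$. We distinguish four cases.

| Case | Range of $\alpha$ | $\pi$ | $\theta$ | $\kappa$ | $s$ |
|---|---|---|---|---|---|
| 1 | $(0,\,0.22]$ | $2/3$ | $\min\{1,7\alpha\}$ | $0.59\,\theta$ | $\theta/(3\alpha)$ |
| 2 | $(0.22,\,0.28]$ | $7/10$ | $1$ | $0.64$ | $13H/27$ |
| 3 | $(0.28,\,0.5]$ | $8/11$ | $1$ | $0.68$ | $17H/27$ |
| 4 | $(0.5,\,1)$ | $1-\eta/4$ | $1$ | $1-0.3\,\eta$ | $16/9-\eta$ |

*Condition (i).* By Lemma 5.2, we have $h_1\le1/\alpha$ and $h_1\le H$, and in Case 4 also $h_1\le\eta$. So $\theta(K-1)h_1\le s$ in every case. The number $1+\ln\pi$ exceeds $0.594$, $0.643$, $0.681$ and $1-0.288\eta$ respectively. So $\theta(1+\ln\pi)\ge\kappa$, and (i) follows from Lemma 5.4.

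*Condition (ii).* By Lemma 5.2, $1-\ell_j+4p_j\le M(p_j)$, where $M$ is the piecewise linear function with nodes
$$(0,1),\quad(0.185,\,1.74),\quad(0.315,\,2.13),\quad(0.5,\,2.5),\quad(1,4).$$
The function $(1+\sqrt{\kappa p})^2$ is concave in $p$ and increasing in $\kappa$. So it suffices to compare it with $M$ at the nodes and at the right end of the range of $p$.

For $\alpha\le1/7$ we have $\kappa\ge4p_j$, and (ii) is immediate. The rest of Cases 1–3 is covered by the following values.

| $\kappa$ | $p$ | $M(p)$ | $(1+\sqrt{\kappa p})^2$ exceeds |
|---|---|---|---|
| 0.59 | 0.185 | 1.74 | 1.769 |
| 0.59 | 0.22 | 1.845 | 1.850 |
| 0.64 | 0.28 | 2.025 | 2.0258 |
| 0.68 | 0.315 | 2.13 | 2.139 |
| 0.68 | 0.5 | 2.5 | 2.506 |

In Case 4 we have $\kappa\ge0.7$, so only $p=\alpha$ remains. We need $1+3\alpha\le(1+\sqrt{1.3\alpha-0.3})^2$. The right hand side is concave, exceeds $2.53$ at $\alpha=1/2$, and equals $4$ at $\alpha=1$. So the inequality holds.

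*Condition (iii).* We use (6.1.3). In Case 1 the left hand side is at least $3/(4\theta)+1.77\alpha$. This is smallest at $\alpha=1/7$, where it exceeds $1.002$. In Case 2 we have $s\le2.112\le4\kappa$, in Case 3 we have $s\le2.036\le3\kappa$, and in Case 4 we have $s\le2\kappa$.

*Condition (iv).* In Case 1 with $\alpha\le1/7$, we have $s-1=4/3<\sqrt2\le4\alpha+1/(8\alpha)$ and $\kappa\ge4\alpha$. In the rest of Case 1, $s-1/(8\alpha)=5/(24\alpha)\le35/24<1+\kappa$. In Cases 2 and 3, $s-1/(8\alpha)$ decreases with $\alpha$, and at the left end it is less than $1.55$ and $1.59$ respectively. In Case 4, $s-\kappa<1$.

**(6.3) Proof of Theorem 1.7.** We return to the unscaled entries. Proposition 6.1, summed over the rows, and (5.1.2) give
$$4\sum_i\frac1{r_i}\sum_j(\mathbf E\,x_{ij}-z^*_{ij})_+\le m+n-1+L(\mathbf EX)-L(Z^*).\tag{6.3.1}$$
For $L=0$ this is the first assertion, since $\mathbf EX$ and $Z^*$ have the same row sums.

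Let $\Lambda(x)=4(\sigma_S(x)-\sigma_S(Z^*))/r$, and let $\phi(\lambda)$ be the logarithm of the average of $e^{\lambda\Lambda}$ over $\mathcal P$. For $L=\lambda\Lambda$ we have $\Lambda(\mathbf EX)=\phi'(\lambda)$, and this number is at most the left hand side of (6.3.1). Hence
$$\phi'(\lambda)\le m+n-1+\lambda\phi'(\lambda).$$
Since $\phi(0)=0$, integration gives $\phi(\lambda)\le-(m+n-1)\ln(1-\lambda)$. ∎

## 7. Proof of Part (1) of Theorem 1.6

We compare integer points with volume, in the spirit of [D+97] and [Ba10, Section 4].

We remove from $W$ the cells where the whole polytope vanishes. Let $\mathcal B$ be the polytope of doubly stochastic matrices supported on $W$, and let $d=\dim\mathcal B\le n^2$. We may assume that $d\ge1$. Every cell of $W$ belongs to a permutation matrix in $\mathcal B$. Averaging these matrices, we get $B\in\mathcal B$ whose entries on $W$ are at least $n^{-2}$. Let $\Sigma=\Sigma(R,C;W)$ and
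$$\xi=\frac{n^2}t\le\frac{\epsilon^2}{24n}.$$

Let $\mathcal V$ be the space of matrices supported on $W$ with zero line sums. By total unimodularity, each matrix of $\mathcal V$ differs from an integer matrix of $\mathcal V$ by at most $1$ in every entry. So the lattice of integer matrices in $\mathcal V$ has a measurable fundamental domain $\Pi$ consisting of matrices with entries in $[-1,1]$. We normalize volume so that $\operatorname{vol}\Pi=1$. The set $\Sigma+\Pi$ contains $n^2B+(t-n^2)\mathcal B$, and hence
$$|\Sigma|\ge(t-n^2)^d\operatorname{vol}\mathcal B.\tag{7.0.1}$$

Next, let $z^*_{ij}=1/g'(z_{ij})$ on $W$ and $z^*_{ij}=0$ elsewhere. Then $z_{ij}<z^*_{ij}<z_{ij}+1$ on $W$. Let $\mathcal P^*$ be the polytope of non-negative matrices supported on $W$ with the margins of $Z^*=(z^*_{ij})$. By (2.0.1), $Z^*$ is its analytic center. Its line sums are at most $r=(1+\xi)t$. The translate $\mathcal P^*-Z^*+Z+n^2B$ lies in $(t+n^2)\mathcal B$, so
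$$\operatorname{vol}\mathcal P^*\le(t+n^2)^d\operatorname{vol}\mathcal B.\tag{7.0.2}$$

The map
$$\mathcal T(X)=Z^*-Z+\frac{X+n^2B}{1+\xi}$$
sends $\Sigma+\Pi$ into $\mathcal P^*$ and multiplies volumes by $(1+\xi)^{-d}$. Suppose that a table $D$ satisfies $\sigma_S(D)-\sigma_S(Z)\ge(1/2+\epsilon)N$, and let $X\in D+\Pi$. Then $X+n^2B\ge D$ entrywise. With $\Lambda$ as in Section 6.3, and since $\xi\le\epsilon/4$,
$$\Lambda(\mathcal T(X))\ge\frac{4n(1/2+\epsilon-\xi)}{1+\xi}\ge2n(1+\epsilon).$$
We apply Theorem 1.7 to $\mathcal P^*$ with $\lambda=\epsilon/(1+\epsilon)$. By Markov's inequality, the fraction of $\mathcal P^*$ on which $\Lambda\ge2n(1+\epsilon)$ is at most
$$\bigl((1+\epsilon)e^{-\epsilon}\bigr)^{2n}\le e^{-2\epsilon^2n/3}.$$
Combining this with (7.0.1) and (7.0.2), we obtain
$$\Pr\Bigl\{\sigma_S(D)-\sigma_S(Z)\ge\Bigl(\frac12+\epsilon\Bigr)N\Bigr\}\le\Bigl(\frac{(1+\xi)^2}{1-\xi}\Bigr)^de^{-2\epsilon^2n/3}\le e^{4\xi n^2-2\epsilon^2n/3}\le e^{-\epsilon^2n/2}.$$
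The same bound for $W\setminus S$ controls the deviation in the opposite direction. ∎
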